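# A Tight Amortized Lower Bound for the Weston-Watkins SVM Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent for the linear Weston-Watkins support vector machine solves one subproblem per training sample. Wang and Scott solved this subproblem exactly in $O(k\log k)$ time for $k$ classes and asked for a lower bound. We prove that, already with four features, $T$ passes over $n$ samples require $\Omega(Tnk)$ comparisons in exact arithmetic, although the data and the classifier consist of only $O(n+k)$ numbers. The bound is unconditional and tight, and it allows arbitrary data structures and warm starts. In bounded precision, we show under the orthogonal vectors conjecture that even the first pass takes $k^{1-o(1)}$ time per sample with three features. In this setting, the first iterate is harder to approximate than the SVM optimum.

## 1 Introduction

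The support vector machine (SVM) of Weston and Watkins (1999) is one of the most accurate multiclass SVMs in the comparison of Doğan et al. (2016). Linear Weston-Watkins (WW) SVMs are usually trained by block coordinate descent (BCD) on the dual (Keerthi et al., 2008). An *inner iteration* visits one sample and solves a quadratic subproblem in $k-1$ variables. An *outer iteration* visits all $n$ samples.

Wang and Scott (2021) gave an exact $O(k\log k)$ subproblem solver, called Walrus, and proved that BCD with exact solves converges linearly. They observed that Walrus, unlike iterative solvers, does not become cheaper near the optimum. They closed by asking for a lower bound on the cost of the subproblem.

For one explicitly given subproblem, the answer follows from classical work. Reading it takes $\Omega(k)$ time, and the algorithm of Brucker (1984) solves it in $O(k)$ time. This says little about training, because a solver need not write its subproblems down. With a fixed number of features, all of them are determined by $O(n)$ numbers, and the classifier has $O(k)$ entries. A data structure might therefore share work between subproblems. With one feature this is indeed possible: the first outer iteration can be done in $O(\log^2 k)$ time per sample (Proposition 3.3).

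In this work, we show that a few more features rule out such savings. With two features, the first outer iteration requires $\Omega(nk)$ comparisons. With four features, any $T$ consecutive outer iterations require $\Omega(Tnk)$ comparisons, however late they occur and even if all earlier iterates are free (Theorem 3.1). Thus, in fixed dimension, the worst-case running time of BCD with Walrus can be improved by a factor of order $\log k$ and no more. We also prove a conditional version for bounded precision (Theorem 3.4).

### 1.1 Related works

The closest work is Wang and Scott (2021), whose form of the subproblem and clipping formula we use throughout. For the Crammer-Singer SVM, Blondel et al. (2014) solve the subproblem in expected linear time. Belyy and Sholokhov (2018) avoid scanning all classes by using approximate inner product search in a primal method. To our knowledge, no lower bound beyond the input and output size was known for computing the classifier that BCD produces.

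Lower bounds for coordinate descent usually concern the number of iterations. Examples are Sun and Ye (2021) for quadratics and Gladin and Ibodova (2026) for binary SVM duals. Our bounds concern the cost of the iterations. Klopfenstein et al. (2020) show that coordinate descent identifies the active constraints in finite time under nondegeneracy assumptions. Our examples are degenerate, and their active sets can follow any prescribed sequence.

Backurs et al. (2017) prove conditional quadratic lower bounds for training kernel SVMs in growing dimension. Theorem 3.4 starts from the same kind of hypothesis (Williams, 2005), but concerns a linear model in dimension three.

Several ingredients come from elsewhere. Dual BCD is a form of Dykstra's projection algorithm (see Tibshirani, 2017). Products of orthogonal projections realize general singular linear maps up to scale (Oikhberg, 1999). Repeated folding creates exponentially many linear pieces, as in Smale's horseshoe and in deep networks (Montúfar et al., 2014; Telgarsky, 2016). Counting pieces to bound comparisons is also classical (Dobkin and Lipton, 1978; Ben-Or, 1983). Our contribution is to make WW updates fold $k-1$ coupled coordinates at once, $\Omega(n)$ times per pass, indefinitely and in constant dimension.

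### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $m=k-1$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $e_j$ is a standard basis vector. Inequalities, absolute values, $\xi^+=\max(\xi,0)$ and $\xi^-=\min(\xi,0)$ are entrywise. Matrices are bold, and $w_j$ is the $j$-th column of $\mathbf w$.

Let $\mathbf\Theta=\mathbf I_m+\mathbf 1\mathbf 1'$. Its eigenvalues lie in $[1,k]$, and $\mathbf\Theta\mathbf 1=k\mathbf 1$. For $q\in\mathbb R^m$ put $\|q\|_*^2=q'\mathbf\Theta^{-1}q$. For a matrix $\mathbf u$ with $m$ columns put $\|\mathbf u\|_*=\|\mathbf u\mathbf\Theta^{-1/2}\|_F$. Then
$$\|\mathbf u\|_*\le\|\mathbf u\|_F\le\sqrt k\,\|\mathbf u\|_*.$$
Sections A.1–A.5 are in the supplementary materials.

## 2 Weston-Watkins linear SVM

Given nonzero instances $x_i\in\mathbb R^d$, labels $y_i\in[k]$ and $C>0$, the WW-SVM is
$$\min_{\mathbf w\in\mathbb R^{d\times k}}\ \frac12\|\mathbf w\|_F^2+C\sum_{i\in[n]}\sum_{j\ne y_i}\max\{0,\,1-(w_{y_i}-w_j)'x_i\}.\tag{P}$$

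### 2.1 Block coordinate descent on the dual

Sample $i$ has a dual block $\beta_i\in[0,C]^m$, with one entry for each class $j\neq y_i$. Let $M_i(\mathbf w)\in\mathbb R^m$ list the margins $(w_{y_i}-w_j)'x_i$ in the same order. The subproblem is
$$\min_{0\le b\le C\mathbf 1}\ \tfrac12 b'\mathbf\Theta b-v'b.\tag{S}$$
The following is Algorithm 1 of Wang and Scott (2021), up to the order of entries within a block.

> **Algorithm 1.** Start with $\mathbf w=0$ and all $\beta_i=0$. In each outer iteration, for $i=1,\dots,n$:
>
> 1. Set $v=(\mathbf 1-M_i(\mathbf w))/\|x_i\|^2+\mathbf\Theta\beta_i$.
> 2. Let $b$ minimize (S). Set $\delta=b-\beta_i$ and $\beta_i\leftarrow b$.
> 3. Add $(\mathbf 1'\delta)x_i$ to $w_{y_i}$. For $j\ne y_i$, subtract $\delta_jx_i$ from $w_j$, where $\delta_j$ is the entry for class $j$.

We denote by $\mathbf w^t$ the classifier after $t$ outer iterations.

### 2.2 Linear time per subproblem

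Brucker (1984) minimizes a separable strictly convex quadratic, subject to bounds and one linear equation, in time linear in the number of variables. Introducing $\gamma=\mathbf 1'b\in[0,mC]$ turns the objective of (S) into $\frac12\|b\|^2+\frac12\gamma^2-v'b$, which has this form. Hence $T$ outer iterations take $O(Tndk)$ operations, of which $O(Tnk)$ are comparisons.

## 3 Lower bounds for the outer iterations

### 3.1 Exact arithmetic

We use the real RAM. It performs $+,-,\times,\div$ exactly, and real values affect its control flow and addresses only through two-way comparisons. An algorithm may be randomized and may use arbitrary real constants. It need not follow Algorithm 1 or compute any dual variables.

**Theorem 3.1.** *Let $k\ge2$, $n\ge2k+112$ and $C>0$. Suppose that either*

1. *$d\ge4$, $t\ge0$ and $T\ge1$, or*
2. *$d\ge2$, $t=0$ and $T=1$.*

*Consider an algorithm that receives the data and all primal and dual iterates from the first $t$ outer iterations. If it outputs $\mathbf w^{t+T}$ with probability at least $1/2$ on every input, then in the worst case it makes at least*
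$$\frac{Tn(k-1)}{68}-1$$
*comparisons.*

By Section 2.2, the complexity is therefore $\Theta(Tnk)$ for fixed $d$. In case 1, the same family of data sets works for all $t$ and $T$, so the bound persists arbitrarily close to the optimum. On this family, past active sets place no restriction on future ones, in the following sense.

**Corollary 3.2.** *Let $k,n,C$ be as above, $d=4$ and $R=\lfloor(n-k-23)/34\rfloor$. There are two lists of $R$ sample indices, one for odd and one for even outer iterations, with the following property. For every infinite sequence $S_1,S_2,\ldots\subseteq[m]$, there is a data set on which the $i$-th listed subproblem of outer iteration $t$ has a minimizer with support $S_{(t-1)R+i}$, for all $i$ and $t$.*

The dimension in case 2 cannot be lowered.

**Proposition 3.3.** *If $d=1$, then $\mathbf w^1$ can be computed in $O(k+n\log^2k)$ operations.*

### 3.2 Bounded precision

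Theorem 3.1 uses inputs of high precision. We next consider short inputs and approximate outputs, in the ordinary word RAM. An *$L$-bit instance* has $n,k\le2^L$, and $C$ and all coordinates are fractions with a common denominator. The denominator and numerators are at most $2^L$ in absolute value.

The orthogonal vectors (OV) problem asks whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, with one vector from each list. The *OV conjecture* states that no randomized algorithm solves it in time $N^{2-\varepsilon}D^{O(1)}$ for any $\varepsilon>0$. It follows from the randomized strong exponential time hypothesis (Williams, 2005).

**Theorem 3.4.** *Assume the OV conjecture, and let $\varepsilon,c>0$. No bounded-error algorithm computes $\mathbf w^1$ within Frobenius distance $2^{-L}$, on all $L$-bit instances with $d=3$, in time $O((nk^{1-\varepsilon}+k^c)L^c)$.*

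The term $k^c$ allows any polynomial overhead in the number of classes. With this allowance, standard tools find the limit of BCD faster than Theorem 3.4 permits for its first iterate.

**Proposition 3.5.** *For every fixed $d$ there is a constant $c$ such that, on $L$-bit instances, the minimizer of (P) can be computed within Frobenius distance $2^{-L}$ in expected time $O((n+k^c)L^c)$.*

## 4 Sketch of proof of Theorem 3.1

We construct data sets that depend affinely on a parameter $p\in\mathbb R^m$, such that $p\mapsto\mathbf w^T$ has $2^{\Omega(Tnk)}$ different affine pieces. An algorithm needs a separate sequence of comparison outcomes for each piece. This section gives the construction, and Sections A.1 and A.2 complete the proof.

Replacing $(x_i,C)$ by $(x_i/c,c^2C)$ multiplies all primal iterates by $c$ and all dual iterates by $c^2$. We may therefore take $C=1/k$.

### 4.1 Intuition

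We begin with the subproblem when its upper bounds are absent.

**Lemma 4.1.** *Every $q\in\mathbb R^m$ can be written uniquely as $q=\xi+\gamma\mathbf 1$ with $\gamma=\mathbf 1'\xi^+$. The vector $\xi^+$ minimizes $\frac12b'\mathbf\Theta b-q'b$ over $b\ge0$. Moreover,*
$$\psi(q):=q-\mathbf\Theta\xi^+=\xi^-$$
*is the projection of $q$ onto the nonpositive orthant in the norm $\|\cdot\|_*$.*

*Proof.* The function $\gamma\mapsto\gamma-\mathbf 1'(q-\gamma\mathbf 1)^+$ is an increasing bijection of $\mathbb R$, which gives the representation. The gradient of the objective at $\xi^+$ is $-\xi^-$. It is nonnegative and orthogonal to $\xi^+$, so the KKT conditions hold. Finally, every $r\le0$ satisfies $(q-\xi^-)'\mathbf\Theta^{-1}(r-\xi^-)=(\xi^+)'r\le0$, which characterizes the projection. ∎

We write $\xi(q)$ for the vector in the lemma. It is convenient to describe data sets as programs.

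**Definition 4.2.** A *program* acts on a state $\mathbf u\in\mathbb R^{d\times m}$. The rows of $\mathbf u$, viewed as vectors in $\mathbb R^m$, are called *registers*, and the last register is $f$. There are three instructions.

- $\mathtt{proj}(\nu)$ replaces $\mathbf u$ by $(\mathbf I-\nu\nu'/\|\nu\|^2)\mathbf u$.
- $\mathtt{cut}$ has a private memory $\mu\in\mathbb R^m$, initially zero. It performs
$$(f,\mu)\leftarrow\big(\psi(f+\mu),\ f+\mu-\psi(f+\mu)\big).$$
- $\mathtt{shift}(g,c)$ adds $c\mathbf 1$ to register $g$ on its first execution and does nothing afterwards. Shifts by zero are omitted.

A *pass* executes the instructions in order, and $\mathbf u^t$ is the state after $t$ passes. The *length* of a run is $\|\mathbf u^0\|_F$ plus the sum of the Frobenius norms of all changes to $\mathbf u$. The *normals* of a program are $e_d$ and the vectors $\nu$ of its projections.

The state will be stored in the matrix $\mathbf z$ with columns $z_j=w_{j+1}-w_1$, $j\in[m]$.

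**Proposition 4.3.** *Let $C=1/k$. Suppose that $a\in\mathbb R^d$ satisfies $\|a\|\le1/4$, $a_d<0$ and $a'\nu\ne0$ for every normal $\nu$. Put $x_\nu=-\nu/(a'\nu)$, and let $\rho>0$ satisfy $\rho\|x_\nu\|\le1/4$ for every normal. Form a data set from the samples $(a+u^0_j,\ j+1)$, $j\in[m]$, followed by these samples for each instruction in order:*

| Instruction | Samples |
|---|---|
| $\mathtt{proj}(\nu)$ | $(-\rho x_\nu,1)$, then $(x_\nu,1)$ |
| $\mathtt{cut}$ | $(x_{e_d},1)$ |
| $\mathtt{shift}(g,c)$ | $(-ce_g,1)$ |

*If the first $t$ passes have length at most $\rho C$, then $\mathbf z=a\mathbf 1'+\mathbf u^t$ after $t$ outer iterations. The dual block of each cut is a fixed positive multiple of $\mathbf\Theta^{-1}\mu$. The same holds if the first sample $(x,2)$ is replaced by $N$ copies of $(x/N,2)$.*

The last sentence lets us pad the data set to any larger size. The length condition can be met by scaling, since multiplying $\mathbf u^0$ and all shifts by $\eta>0$ multiplies the whole run by $\eta$.

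Next we turn $\psi$ into a fold. Define
$$\Phi(q)=q-2\psi(q)=|\xi|+\gamma\mathbf 1,\qquad G(q)=A\big(\mathbf 1-\Phi(q)\big),\qquad Q=[-2,2]^m.\tag{1}$$
For $m=1$, the map $G$ is a tent map. For larger $m$ the coordinates interact through $\gamma$, but all $2^m$ branches survive when $A$ is large.

**Lemma 4.4.** *Let $A\ge4k$. For every $S\subseteq[m]$ there is an invertible affine map $H_S$ with $H_S(Q)\subseteq Q$ such that, for $p\in Q$ and $q=H_S(p)$:*

1. *$G(q)=p$;*
2. *$\xi(q)$ is positive on $S$ and negative outside $S$;*
3. *$0\le q-\psi(q)\le2\cdot\mathbf 1$.*

*Proof.* Put $\phi=\mathbf 1-p/A$ and $\gamma=\sum_{j\in S}\phi_j/(|S|+1)$. Define $q=H_S(p)$ by $q_j=\phi_j$ for $j\in S$ and $q_j=2\gamma-\phi_j$ otherwise. Since $A>4|S|+2$, for every $j$ we have
$$0\le\gamma\le\frac{|S|}{|S|+1}\Big(1+\frac2A\Big)<1-\frac2A\le\phi_j\le2 .$$
Thus $\xi=q-\gamma\mathbf 1$ has the stated signs, and $\mathbf 1'\xi^+=\sum_{j\in S}\phi_j-|S|\gamma=\gamma$. It follows that $\xi=\xi(q)$, $\Phi(q)=\phi$ and $G(q)=p$. In particular, $H_S$ is injective on $Q$ and hence invertible. Both $|q|$ and $q-\psi(q)=\xi^++\gamma\mathbf 1$ lie between $0$ and $\phi$. ∎

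A *cell of depth $\ell$* is a set $H_{S_1}\circ\cdots\circ H_{S_\ell}(Q)$. By item 2, these $2^{m\ell}$ parallelepipeds are pairwise disjoint. On each cell, $G^\ell$ agrees with an invertible affine map, and the cell is the preimage of $Q$ under that map. Hence *different cells of the same depth give different affine maps*.

### 4.2 A walk through of the construction

We use two kinds of projections. The instruction $\mathtt{clear}(g)=\mathtt{proj}(e_g)$ sets register $g$ to zero. The instruction $\mathtt{mix}(g_1,g_2,\theta)=\mathtt{proj}(\theta e_{g_1}-e_{g_2})$ performs
$$(g_1,g_2)\leftarrow\left(\frac{g_1+\theta g_2}{1+\theta^2},\ \theta\,\frac{g_1+\theta g_2}{1+\theta^2}\right).$$
We will always have $d\le4$, and either $\theta=1$ or $\theta\notin[2/5,5/2]$. Therefore $a=-(2,\dots,d+1)'/32$ satisfies the hypotheses of Proposition 4.3.

The subroutine $\mathtt{fold}$ is
$$\mathtt{mix}(q,f,1);\quad\mathtt{cut};\quad\mathtt{mix}(q,f,-2).$$
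Started with $f=0$ and memory $\mu$, it produces
$$(q,f)\leftarrow\Big(\frac{\phi}{10},-\frac{\phi}{5}\Big),\qquad \mu\leftarrow\frac{q+2\mu-\psi(q+2\mu)}2,\tag{2}$$
where $\phi=q-2\psi(q+2\mu)$. If $\mu=0$, then $\phi=\Phi(q)$.

Now take four registers $(q,s,h,f)$. Put $\theta=5k$, $\lambda=1/(1+\theta^2)$ and $A=1/(10\lambda)\ge4k$.

> **Subroutine $\mathtt{round}$.**
>
> 1. $\mathtt{fold}$; $\mathtt{clear}(q)$.
> 2. $\mathtt{mix}(s,q,\theta)$.
> 3. $\mathtt{mix}(q,f,1)$; $\mathtt{clear}(f)$.
> 4. $\mathtt{mix}(h,f,\theta)$; $\mathtt{clear}(f)$.

Step 2 puts $\theta\lambda s$ into $q$, and step 3 averages this with $-\phi/5$. Thus, with $s_0=(2A/\theta)\mathbf 1$, a round performs
$$(q,s_0,h,0)\mapsto\lambda\big(A(\mathbf 1-\phi),\,s_0,\,h,\,0\big).\tag{3}$$
Up to a common scale, a round with empty memory applies $G$ to $q$.

Repeating rounds handles the first pass. In later passes the memories are nonzero, and they are exponentially larger than the current signal. We erase them with a second, very negative signal, kept in $h$. The two signals trade places as follows.

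> **Subroutine $\mathtt{swap}$.**
>
> 1. $\mathtt{mix}(q,f,1)$; $\mathtt{clear}(q)$.
> 2. $\mathtt{mix}(h,q,1)$; $\mathtt{clear}(h)$.
> 3. $\mathtt{mix}(f,h,1)$; $\mathtt{clear}(f)$.
> 4. For $g=q,s,s$ in turn: $\mathtt{mix}(g,f,1)$; $\mathtt{clear}(f)$.

Each of steps 1–3 moves a register and halves it. Step 4 equalizes the scales, so the effect is
$$(q,s,h,0)\mapsto\tfrac14(h,s,q,0).\tag{4}$$

The full program consists of $R$ rounds, one swap, and $R$ more rounds. In every pass, one half applies $G^R$ to the signal while the other half has its memories erased. The halves exchange roles in the next pass.

## 5 Discussions and future works

We showed that the worst-case amortized cost of an exact WW update is $\Theta(k)$ in every fixed dimension $d\ge4$, at every stage of the optimization. The bound concerns the iterates of BCD. By Proposition 3.5, a method that gives up these iterates can be asymptotically faster when $n$ is much larger than $k$.

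Our examples rely on the fixed sample order of Algorithm 1, and we do not know whether the bound survives random shuffling. Other open questions are the cost of later outer iterations for $d\le3$, and whether Theorem 3.4 holds for $d=2$.

---

# Supplementary materials

## A.1 Proof of Proposition 4.3

Since $a'x_\nu=-1$, we have $\|x_\nu\|\ge1/\|a\|\ge4$, and so $\rho\le\|a\|/4\le1/16$. By the length condition, every column of every state has norm at most $\rho C\le1/32$, and every shift has $|c|\le1/32$. In particular, the instances $a+u_j^0$ are nonzero.

Call the samples $(x_\nu,1)$ *gates* and all other samples *pushes*. Every push has $\|x\|\le1/2$. We show by induction that $\mathbf z=a\mathbf 1'+\mathbf u$ after each instruction, and that $\mu=\|x\|\mathbf\Theta\beta$ for each cut, where $x$ and $\beta$ are its instance and block.

**Pushes.** The gradient of (S) at $b$ is $(\widehat M-\mathbf 1)/\|x\|^2$, where $\widehat M$ is the margin vector that results from choosing $b$. Suppose that choosing $b=C\mathbf 1$ leaves $\|z_j\|\le1$ for all $j$. Then any two weight vectors differ by at most $2$ in norm, so $\widehat M\le\mathbf 1$ and $C\mathbf 1$ is the minimizer.

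Since $Ck=1$, this choice has the following effect on the first visit:

- A push $(x,j+1)$ adds $x$ to $z_j$ and changes no other column.
- A push $(x,1)$ subtracts $x$ from every column.

On later visits it changes nothing. In every case the resulting columns have norm at most $1/4+1/32+1/4<1$, so the supposition holds. Thus the initial samples load $a\mathbf 1'+\mathbf u^0$, whether or not the first is split, and shifts act as required.

**Gates.** For a sample with label $1$, Algorithm 1 reads
$$v=\frac{\mathbf 1+\mathbf z'x}{\|x\|^2}+\mathbf\Theta\beta,\qquad \mathbf z\leftarrow\mathbf z-x(b-\beta)'\mathbf\Theta .$$
On the first visit to a projection gate, put $\beta^\circ=\rho C\mathbf 1$. At that moment $\beta=0$, and the preceding push has added $\rho x\mathbf 1'=x(\beta^\circ)'\mathbf\Theta$ to $\mathbf z$. On every other visit to a gate, put $\beta^\circ=\beta$. Using $a'x=-1$, we get in all cases
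$$v=\frac{\mathbf u'x}{\|x\|^2}+\mathbf\Theta\beta^\circ,\qquad \mathbf z\leftarrow a\mathbf 1'+\mathbf u-x(b-\beta^\circ)'\mathbf\Theta.\tag{5}$$

For a projection, consider the unconstrained minimizer $b=\mathbf\Theta^{-1}v$. Substituted in (5), it replaces $\mathbf u$ by $\mathbf u-xx'\mathbf u/\|x\|^2$, as required.

For a cut, $x=\|x\|e_d$ because $a_d<0$, and hence $\|x\|v=f+\mu$. By Lemma 4.1, the minimizer over $b\ge0$ is $b=\xi(f+\mu)^+/\|x\|$. Substituted in (5), it replaces $f$ by $\psi(f+\mu)$, and $\|x\|\mathbf\Theta b$ is the new memory.

It remains to check that these candidates lie in $[0,C]^m$, since they then solve (S). The change that the program makes to $\mathbf u$ has Frobenius norm
$$\|x\|\,\|\mathbf\Theta(b-\beta^\circ)\|\ge4\|b-\beta^\circ\|.$$
Sum this over the visits to the gate, including the current one. The length condition gives $\|b-\rho C\mathbf 1\|\le\rho C/4$ for a projection and $\|b\|\le\rho C/4$ for a cut. Both candidates are feasible. ∎

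## A.2 Proof of Theorem 3.1 and Corollary 3.2

### A.2.1 Bounding the length

**Lemma A.1.** *Projections and cuts never increase $\|\mathbf u\|_*$. In the first pass, every instruction is a nonexpansive map of $\mathbf u$ in this norm.*

*Proof.* A projection multiplies $\mathbf u\mathbf\Theta^{-1/2}$ on the left by an orthogonal projection matrix. For a cut, the memory has the form $\mu=\mathbf\Theta b_0$ with $b_0\ge0$. By Lemma 4.1, $\psi(f+\mu)$ has the least $\|\cdot\|_*$-norm among the vectors $f+\mu-\mathbf\Theta b$ with $b\ge0$. The choice $b=b_0$ gives $f$, so the norm does not increase. In the first pass $\mu=0$, so a cut is a projection onto a convex set. A shift is a translation. ∎

Consider the program of Section 4.2. Put $\omega=\lambda^{2R}/4$, and for $p\in Q$ start from
$$(q,s,h,f)=\big(p,\ s_0,\ -(10/\omega)\mathbf 1,\ 0\big).$$
By Lemma A.1 and (4), every pass reduces $\|\mathbf u\|_*$ by a factor of at least $4$. Each instruction changes $\mathbf u$ by at most twice its current norm. The infinite run therefore has finite length, uniformly over $p\in Q$.

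Fix $\eta>0$ such that the run scaled by $\eta$ has length at most $\rho C$ for all $p\in Q$. Proposition 4.3 gives data sets $\mathcal D(p)$ that simulate every pass. Their labels are fixed and their instances are affine in $p$.

### A.2.2 Working and cleaning rounds

We normalize the state by dividing out $\lambda$ for each completed round and $1/4$ for each completed swap. By (3) and (4), the normalized register $s$ equals $s_0$ at the start of every round. We measure a memory in the units in force at the start of its round. Between two executions of a cut, its normalized memory is therefore multiplied by $1/\omega$.

Call a round *working* if it starts with $\mu=0$ and $q\in H_S(Q)$ for some $S$. Call it *cleaning* if it starts with $0\le\mu\le\mathbf 1/\omega$ and $q\le-(10/\omega)\mathbf 1$.

**Lemma A.2.** *A working round replaces $q$ by $G(q)$, and its next execution starts with $0\le\mu\le\mathbf 1/\omega$. A cleaning round sets $\mu=0$ and preserves $q\le-(10/\omega)\mathbf 1$.*

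*Proof.* For a working round, use (2), (3) and item 3 of Lemma 4.4. In a cleaning round $q+2\mu\le0$, so $\psi(q+2\mu)=q+2\mu$. By (2), the new memory is zero and $\phi=-q-4\mu$. By (3), the new value of $q$ is
$$A(\mathbf 1+q+4\mu)\le A(1-6/\omega)\mathbf 1\le-(10/\omega)\mathbf 1,$$
because $\omega\le1$ and $A\ge2$. ∎

**Lemma A.3.** *There is an affine map, independent of $p$, that sends $\mathbf w^t$ to $G^{tR}(p)$ whenever $p$ lies in a cell of depth $tR$. On each such cell, all primal and dual iterates from the first $t$ outer iterations on $\mathcal D(p)$ are affine in $p$.*

*Proof.* We apply Lemma A.2 inductively. At the start of an odd pass, $q$ holds the current iterate of $G$ and $h\le-(10/\omega)\mathbf 1$. The first half of the program has empty memories. The memories of the second half are empty or come from working rounds. So the first half works, the swap exchanges $q$ and $h$, and the second half cleans.

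In the next pass, the first half cleans, the swap restores the registers, and the second half works. This re-establishes the conditions for an odd pass.

Thus after $t$ passes, $G^{tR}(p)$ is in $h$ if $t$ is odd and in $q$ if $t$ is even. Proposition 4.3 gives the first claim.

Now fix the cell. At each working cut, $\xi(f+\mu)$ has a fixed sign pattern, and at each cleaning cut $f+\mu\le0$. On each of these regions $\psi$ is linear, so all states are affine in $p$. By (5) the blocks of gates are affine in $p$, and the blocks of pushes do not depend on $p$. Finally, $\mathbf w$ is a linear function of $\mathbf z$, since its columns always sum to zero. ∎

### A.2.3 Counting comparisons

**Lemma A.4.** *Suppose that a function $F$ agrees with $K$ different affine maps on $K$ full-dimensional parallelepipeds. Consider an algorithm whose inputs are fixed affine functions of $p$ and which makes at most $B$ comparisons. If it outputs $F(p)$ with probability at least $1/2$ for every $p$ in these sets, then $B\ge\log_2K-1$.*

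*Proof.* Choose one of the $K$ sets uniformly, and then choose $p$ uniformly in it. Fix the random choices of the algorithm. It then has at most $2^B$ computation paths, and along each path its output is a rational function of $p$.

Such a function is identical to at most one of the $K$ affine maps, and it agrees with each of the others only on a null set. The success probability is therefore at most $2^B/K$. Averaging over the random choices gives $1/2\le2^B/K$. ∎

### A.2.4 Putting it all together

Extra features can be set to zero, so it suffices to treat $d=4$ and $d=2$.

A round has eight projections and one cut, and so uses $17$ samples. The swap has twelve projections and uses $24$. The data set thus has $m+34R+24$ samples. We take
$$R=\Big\lfloor\frac{n-k-23}{34}\Big\rfloor\ge\frac{n-k-56}{34}\ge\frac n{68}$$
and pad to exactly $n$ samples.

For case 1, restrict $p$ to one cell of depth $tR$, which is $Q$ itself if $t=0$. By Lemma A.3, everything the algorithm receives is affine in $p$. This cell contains $2^{mTR}$ cells of depth $(t+T)R$. On them, a fixed affine function of the required output equals $G^{(t+T)R}(p)$, which is a different affine map on each. Lemma A.4 gives at least
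$$mTR-1\ge Tn(k-1)/68-1$$
comparisons.

For case 2, keep only the registers $q$ and $f$, start from $(p,0)$, and use $R$ rounds with no swap. Delete step 4 of each round, and replace step 2 of round $\ell$ by $\mathtt{shift}(q,2A\lambda^\ell)$. This is the value that the register $s$ would have supplied. One pass therefore gives $q=\lambda^RG^R(p)$, and its length is bounded over $p\in Q$. The program uses fewer samples than before. After scaling and padding, Proposition 4.3 and Lemma A.4 give the same bound. This proves Theorem 3.1.

For Corollary 3.2, let the two lists be the cuts in the two halves of the program. The cells $H_{S_1}\circ\cdots\circ H_{S_\ell}(Q)$ are nested, nonempty and compact, so they have a common point $p$. On $\mathcal D(p)$, the $\ell$-th working round starts in $H_{S_\ell}(Q)$. By Proposition 4.3, the block computed at its cut is a positive multiple of $\xi(q)^+$. Its support is $S_\ell$ by Lemma 4.4. ∎

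## A.3 Proof of Theorem 3.4

Let $\alpha_1,\dots,\alpha_m$ and $\zeta_1,\dots,\zeta_N$ be vectors in $\{0,1\}^D$, with $m\le N$ and $N\ge3$. We build a one-pass program with three registers $(h,q,f)$ that detects an orthogonal pair. All memories are zero when used, since there is only one pass.

### A.3.1 Inner products by folding

For $i\in[2D]$, put $\sigma_{j,i}=2[\alpha_j]_{\lceil i/2\rceil}-1$ and $\tau_i=2D\cdot3^{2D-i}$. Define integers by
$$\chi_{j,2D}=D,\qquad\chi_{j,i-1}=\tau_i+\sigma_{j,i}\chi_{j,i}.$$
Downward induction gives $D\le\chi_{j,i}\le D\cdot3^{2D-i}$. The vector $\chi=(\chi_{j,0})_{j\in[m]}$ encodes the first list.

Given $\zeta\in\{0,1\}^D$, let $\widetilde\tau_i=\tau_i$ for odd $i$ and $\widetilde\tau_i=\tau_i+[\zeta]_{i/2}$ for even $i$. Define
$$q^{(0)}=\chi,\qquad q^{(i)}=|q^{(i-1)}-\widetilde\tau_i\mathbf 1|,\qquad\Gamma_i=\mathbf 1'(q^{(i-1)}-\widetilde\tau_i\mathbf 1)^+.$$

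**Lemma A.5.** *We have $q^{(2D)}_j=D+\mathbf 1'\zeta-2\alpha_j'\zeta$. Each $\Gamma_i$ is an affine function of $\zeta$, and all coefficients of these functions can be computed with $O(mD^2)$ integer operations.*

*Proof.* Put
$$E_{j,2r}=-\sum_{l\le r}\sigma_{j,2l}[\zeta]_l,\qquad E_{j,2r+1}=\sigma_{j,2r+1}E_{j,2r}.$$
We claim that $q_j^{(i)}=\chi_{j,i}+E_{j,i}$. This holds for $i=0$. If it holds for $i-1$, then $\sigma_{j,2r-1}=\sigma_{j,2r}$ gives
$$\sigma_{j,i}\big(q_j^{(i-1)}-\widetilde\tau_i\big)=\chi_{j,i}+E_{j,i}.$$
The right side is nonnegative because $|E_{j,i}|\le D$, and the claim follows. Taking $i=2D$ gives the first assertion. The same identity gives
$$\Gamma_i=\sum_{j:\,\sigma_{j,i}=1}(\chi_{j,i}+E_{j,i}).$$
The index set does not depend on $\zeta$, which proves the second assertion. ∎

The numbers $\Gamma_i$ let us cancel the interaction between classes. If $q=\kappa q^{(i-1)}$ with $\kappa>0$ and $f=0$, then by (1) and (2) the instructions
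$$\mathtt{shift}\big(q,\kappa(\Gamma_i-\widetilde\tau_i)\big);\quad\mathtt{fold};\quad\mathtt{clear}(f);\quad\mathtt{shift}\big(q,-\kappa\Gamma_i/10\big)\tag{6}$$
produce $q=(\kappa/10)q^{(i)}$. Indeed, after the first shift we have $\xi(q)=\kappa(q^{(i-1)}-\widetilde\tau_i\mathbf 1)$ and $\gamma=\kappa\Gamma_i$.

### A.3.2 The program

In this section let $\theta=1/N$ and $\lambda=1/(1+\theta^2)$. Start from $(h,q,f)=(\chi,0,0)$. For $\ell=1,\dots,N$, put $\kappa_\ell=\theta\lambda^{2\ell-1}$ and append the following stage, with $\zeta=\zeta_\ell$.

1. $\mathtt{mix}(h,q,\theta)$.
2. For $i=1,\dots,2D$, the instructions (6) with $\kappa=\kappa_\ell10^{1-i}$.
3. $\mathtt{shift}\big(q,\ \kappa_\ell10^{-2D}(1-D-\mathbf 1'\zeta)\big)$.
4. $\mathtt{mix}(q,f,1)$; $\mathtt{cut}$; $\mathtt{mix}(q,f,-1)$; $\mathtt{clear}(f)$.
5. $\mathtt{mix}(h,q,\theta)$; $\mathtt{clear}(q)$.

**Lemma A.6.** *Let $\Delta=10^{-2D}/(8N^2)$. If there is no orthogonal pair, the program ends with $h=\lambda^{2N}\chi$. Otherwise, some entry of $h-\lambda^{2N}\chi$ is at least $\Delta$.*

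*Proof.* Every stage starts and ends with $q=f=0$. Step 4 replaces $q$ by $(q-\psi(q))/4$. By Lemma 4.1, this vector is nonnegative, is at least $q/4$, and vanishes when $q\le0$. Step 1 multiplies $h$ by $\lambda$, and step 5 replaces $h$ by $\lambda(h+\theta q)$. Hence, for any $h$, a stage outputs a vector that is at least $\lambda^2h$.

Suppose that stage $\ell$ starts with $h=\lambda^{2\ell-2}\chi$. Step 1 gives $q=\kappa_\ell\chi$. By Lemma A.5, step 3 ends with
$$q_j=\kappa_\ell10^{-2D}(1-2\alpha_j'\zeta_\ell).$$
If no $\alpha_j$ is orthogonal to $\zeta_\ell$, then $q\le0$ and the stage ends with $h=\lambda^{2\ell}\chi$. This proves the first assertion.

Otherwise, consider the first $\ell$ for which some $\alpha_j'\zeta_\ell=0$. That stage ends with
$$h_j\ge\lambda^{2\ell}\big(\chi_{j,0}+\theta^210^{-2D}/4\big).$$
After the remaining stages, the same inequality holds with $\lambda^{2N}$ in place of $\lambda^{2\ell}$. Finally, $\lambda^{2N}\ge e^{-2/N}\ge1/2$. ∎

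### A.3.3 Precision and running time

The program has $J=O(ND)$ instructions. Replace every shift amount by a dyadic number within $\Delta/(4J\sqrt k)$ of it. Since $\|\mathbf 1\|_*\le1$, Lemma A.1 shows that the final state changes by at most $\Delta/4$ in Frobenius norm.

These dyadic numbers have $O(D+\log N)$ bits. They can all be computed in time $N\operatorname{poly}(D,\log N)$. We use Lemma A.5 for the $\Gamma_i$, and repeated truncated multiplication for the powers of $\lambda$. The truncation errors only add, because $\lambda<1$.

The initial state and the shifts have size at most $2^{O(D)}N^{O(1)}$. By Lemma A.1, so does the length of the run. There are only constantly many distinct vectors $x_\nu$. They have bounded norm and rational entries with $O(\log N)$ bits. We can therefore take $\rho$ to be a constant power of two, and scale the run by a power of two $\eta$ with $\log(1/\eta)=O(D+\log N)$.

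Proposition 4.3 now gives an $L$-bit instance with
$$d=3,\qquad k=m+1,\qquad n=O(ND),\qquad L=O(D+\log N).$$
We choose $L$ large enough that $2^{-L}\le\eta\Delta/16$. An approximation of $\mathbf w^1$ within $2^{-L}$ then determines each entry of the final $h$ of the unrounded program within $\Delta/4+\Delta/8<\Delta/2$. By Lemma A.6, it decides whether an orthogonal pair exists.

Suppose that the algorithm excluded by the theorem exists. We may assume $\varepsilon\le1\le c$. Given two lists of $N$ vectors, split the first into groups of size $m=\lceil N^{1/c}\rceil$, repeating vectors if necessary. Test each group against the second list, taking the majority of $O(\log N)$ runs. Since $k^c=O(N)$, the total time is
$$\frac Nm\big(Nm^{1-\varepsilon}+N\big)\operatorname{poly}(D,\log N)=N^{2-\varepsilon/c}\operatorname{poly}(D,\log N).$$
This contradicts the OV conjecture. ∎

## A.4 Proof of Proposition 3.3

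Store the scalars $w_j$ in sorted order in a balanced search tree, with a pointer for each class. Maintain subtree sizes and sums, together with lazy updates that add a constant to a range or assign a constant to it. Each tree operation takes $O(\log k)$ time.

To process $(x,y)$, remove $w_y$ from the tree. The block is zero on its first visit, so $v_j=(1-(w_y-w_j)x)/x^2$. Wang and Scott (2021) show that the minimizer of (S) is
$$b_j=\min\{C,(v_j-\gamma)^+\},\qquad\text{where }\gamma=\sum_{j\neq y} b_j .$$
For a trial value of $\gamma$, this sum can be evaluated with $O(1)$ tree operations. It is nonincreasing in $\gamma$, and its breakpoints form the two sorted lists $(v_j)$ and $(v_j-C)$. Binary search in both lists finds the linear piece containing the solution, and hence $\gamma$, in $O(\log^2k)$ time.

The update $w_j\mapsto w_j-xb_j$ is a nondecreasing function with three pieces: the identity, a constant and a translation. It preserves the order and takes two range updates. Finally, reinsert $w_y+\gamma x$. Initialization and output take $O(k)$ time. ∎

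## A.5 Proof of Proposition 3.5

For each pair $y\ne j$, consider the number and the sum of the instances of class $y$ that satisfy $(w_y-w_j)'x<1$. These $k(k-1)$ halfspace queries determine the value and a subgradient of the objective in (P).

The minimizer satisfies $\|\mathbf w\|_F^2\le2Cnk$, and the objective is $2^{O(L)}$-Lipschitz on a ball of radius $2^{O(L)}$ containing it. The ellipsoid method (Grötschel et al., 1988) reaches objective error $2^{-2L-1}$ with $\operatorname{poly}(k,L)$ such evaluations and additional bit operations. By strong convexity, the result is within $2^{-L}$ of the minimizer.

We answer the queries with a partition tree in the style of Haussler and Welzl (1987), recalled here to make the bit cost clear. An instance $x$ defines the hyperplane $\{p:p'x=1\}$, and all query points $p$ lie in a simplex of diameter $2^{O(L)}$. A hyperplane *crosses* a set if it meets the set without containing it.

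We use the following result of Clarkson (1987). Given $N$ hyperplanes, a simplex can be partitioned into at most $B=B(d)$ relatively open simplices, each crossed by at most $N/2$ of the hyperplanes. Such a partition is found in $O(N)$ expected operations by triangulating the arrangement of a random sample of constant size. Its vertices thus have $O(L)$ bits.

Relative to each small simplex, an instance either satisfies $p'x<1$ throughout, satisfies $p'x\ge1$ throughout, or crosses. Group the instances by these statuses, which gives at most $3^B$ groups. Store the size and sum of each group. Recurse, with the original bounding simplex, on each nonempty group that crosses some small simplex. Such a group has at most $N/2$ members, so the trees for all classes are built in expected time $(n+k)L^{O(1)}$.

A query locates its simplex, adds the groups that satisfy the inequality throughout, and recurses on the crossing groups. At depth $i$ it visits at most $\min\{3^{Bi},\,n2^{-i}\}$ nodes. It therefore visits $O(n^\alpha)$ nodes in total, for some $\alpha=\alpha(d)<1$.

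The total expected time is $(n+n^\alpha k^{c_0})L^{O(1)}$ for a constant $c_0$. Since $n^\alpha k^{c_0}\le n+k^{c_0/(1-\alpha)}$, the proposition follows. ∎
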